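\documentclass[final,3p,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rw}{\mathcal{R}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\begin{frontmatter}

\title{When Echo State Networks Learn Value Functions:\\
a Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An Echo State Network (ESN) is a random recurrent network in which only a
linear readout is trained. The main theorem of Hart, Olding, Cox, Isupova and
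Dawes states that an ESN, fitted by one-step least squares to a trajectory of a
bounded stationary ergodic process, learns the value functional. We show that
the theorem is false in this generality, and give a short, self-contained proof
of a corrected version.

The proof establishes the original statement whenever the discounted return is
determined by the past, which covers supervised learning and deterministic
problems. In every other case the original training rule has an error that
persists as the data grow. The same proof gives the original conclusion for
every bounded stationary ergodic process once the one-step difference in the
loss is replaced by an $s$-step difference with $s$ large.
\end{abstract}

\begin{keyword}
Reservoir Computing \sep Reinforcement Learning \sep Bellman Residual \sep
Ergodic Processes
\end{keyword}

\end{frontmatter}

\section{Introduction}

An Echo State Network (ESN) \cite{Jaeger,Maass} turns a time series
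$z_k\in\mathbb{R}^d$ into a sequence of \emph{reservoir states}
\begin{align}
x_{k+1}=\sigma(\bA x_k+\bC z_k+\bz), \label{esn}
\end{align}
where $\sigma(x)=\max(0,x)$ acts on each component. The weights $\bA,\bC,\bz$
are drawn at random and then left alone. To estimate the expected sum of future
rewards $r_k$, discounted by $\gamma\in[0,1)$, one may choose the readout $W$
that minimises
\begin{align}
\frac1\ell\sum_{k=0}^{\ell-1}\big|W^\top(x_k-\gamma x_{k+1})-r_k\big|^2
+\lambda|W|^2 . \label{onestep}
\end{align}
The main theorem of Hart, Olding, Cox, Isupova and Dawes
\cite[Theorem 3.6]{HOCID} states that this succeeds for every bounded
stationary ergodic input, Markovian or not.

Their argument has two parts. A good readout exists by a theorem of Gonon,
Grigoryeva and Ortega \cite{GGO}, which is proved using an integral
representation and importance sampling. Then, as in \cite{HHD21}, the trained
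readouts are shown to converge as $\ell\to\infty$, and five estimates are
chained together. We know of no other proof. The chain equates the mean square
of the residual in \eqref{onestep} with that of the Bellman residual. These
differ by a variance term, a difficulty known in reinforcement learning as the
\emph{double sampling} problem \cite{Baird,ASM,SB}. We will see that the gap
cannot be closed, so the theorem has no proof at its stated strength. We prove
three results in its place.

The first result (Theorem \ref{main}) is the corrected theorem. It gives the
conclusion of \cite{HOCID} for the loss \eqref{onestep} whenever the discounted
return is determined by the past. In particular it contains the supervised
learning theorem \cite[Theorem 3.4]{HOCID}. For an $s$-step version of the
loss, which is still a single ridge regression on a single trajectory, it gives
that conclusion with no extra assumption on the process or the reward. The
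proof uses only martingale convergence, the Stone--Weierstrass theorem and the
ergodic theorem. It quotes no approximation theorem for networks and takes no
limit of minimisers. The point is that the loss measures the distance to the
return through an operator within $\gamma^s$ of the identity, after which one
chain of inequalities and Pythagoras' theorem finish the argument. Multi-step
losses are a familiar way to reduce bias; see \cite[Chapter 7]{SB} and, for
Markov processes, \cite{DW,HQW}.

The second result (Theorem \ref{necessary}) shows that the extra assumption for
\eqref{onestep} is exactly the right one. If the return is not determined by
the past, the error on long trajectories is bounded below, uniformly over
networks and regularisation parameters.

The statement in \cite{HOCID} asks only for \emph{some} successful sample size,
and so might conceivably be rescued by a short trajectory. The third result
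(Theorem \ref{counter}) excludes this with a process on which every choice of
parameters fails. It takes longer to prove, and the first two results do not
depend on it.

Section \ref{background} fixes notation and states the claim of \cite{HOCID}.
Section \ref{results} proves the first two results, Section \ref{example}
constructs the counterexample, and Section \ref{conclusions} concludes.

\section{Background}
\label{background}

Let $\mathbb{N}=\{1,2,\ldots\}$, and let $T$ be the shift $T(z)_k=z_{k+1}$ on
$(\mathbb{R}^d)^{\mathbb{Z}}$. A \emph{functional} $f$ is a measurable function
on this space, and is \emph{causal} if it depends only on $(z_k)_{k\le0}$. We
write $fT^k$ for $f\circ T^k$.

The input $\bZ$ is always a stationary ergodic process with law $\mu$. It is
\emph{admissible} in the sense of \cite{HOCID}, which means that $|\bZ_0|$ is
almost surely bounded by a constant. Here $|\cdot|$ is the Euclidean norm. We
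write $\norm{\cdot}$ for the norm of $L^2(\mu)$, and $\Pi$ for conditional
expectation given $(z_k)_{k\le0}$, which is the orthogonal projection onto the
causal functionals. A realisation $z$ has empirical measures
\begin{align*}
\mu_\ell=\frac1\ell\sum_{k=0}^{\ell-1}\delta_{T^{-k}(z)},
\end{align*}
and $\norm{\cdot}_\ell$, $\langle\cdot,\cdot\rangle_\ell$ denote the norm and
inner product of $L^2(\mu_\ell)$.

\begin{definition}
(Return and value functional) For a causal reward $\Rw\in L^2(\mu)$ and
$\gamma\in[0,1)$, the return, the value functional and the Bellman operator are
\begin{align*}
G=\sum_{k=0}^\infty\gamma^k\Rw T^k,\qquad V=\Pi G,\qquad
\Phi f=\Rw+\gamma\Pi(fT).
\end{align*}
\end{definition}

The series converges in $L^2(\mu)$ because $f\mapsto fT$ is an isometry. The
tower property and $G=\Rw+\gamma GT$ give $\Phi V=V$. Hence
$f-\Phi f=(f-V)-\gamma\Pi((f-V)T)$, and so
\begin{align}
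(1-\gamma)\norm{f-V}\le\norm{f-\Phi f}\le(1+\gamma)\norm{f-V}. \label{residual}
\end{align}

Next we recall the random weights of \cite{GGO}, which are those used in
\cite{HOCID}.

\begin{definition}
\label{procedure}
(Random weights) Let $N,T_0\in\mathbb{N}$ and $R>0$. Put $q=d(T_0+1)$, call
$u(z)=(z_0,\ldots,z_{-T_0})\in\mathbb{R}^q$ the \emph{window}, and let $M$ be an
almost sure bound for $|u|$. Independently draw $a_1,\ldots,a_N$ uniformly from
the ball of radius $R$ about $0$ in $\mathbb{R}^q$, and $b_1,\ldots,b_N$
uniformly from $[-\max(MR,1),\max(MR,1)]$. Let $a$ have rows $a_i^\top$ and let
$b$ have entries $b_i$. Define matrices $S,c$ by
$S(v_0,\ldots,v_{T_0})+cv=(v,v_0,\ldots,v_{T_0-1})$, and set
\begin{gather*}
\bar A=\begin{bmatrix}S&0\\aS&0\end{bmatrix},\qquad
\bar C=\begin{bmatrix}c\\ac\end{bmatrix},\qquad
\bar\zeta=\begin{bmatrix}0\\b\end{bmatrix},\\
\bA=\begin{bmatrix}\bar A&-\bar A\\-\bar A&\bar A\end{bmatrix},\qquad
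\bC=\begin{bmatrix}\bar C\\-\bar C\end{bmatrix},\qquad
\bz=\begin{bmatrix}\bar\zeta\\-\bar\zeta\end{bmatrix}.
\end{gather*}
\end{definition}

With these weights \eqref{esn} can be solved explicitly. Let $y_k$ be the upper
half of $x_k$ minus its lower half. Since $\sigma(v)-\sigma(-v)=v$, equation
\eqref{esn} says that $y_{k+1}=\bar Ay_k+\bar Cz_k+\bar\zeta$ and
$x_{k+1}=\sigma(y_{k+1},-y_{k+1})$. The matrix $\bar A$ is nilpotent, so there
is exactly one bi-infinite solution; this is the echo state property. The state
just after $z_0$ has been read is
\begin{align}
H=\sigma(u,\;au+b,\;-u,\;-au-b). \label{state}
\end{align}
We write $H_W=W^\top H$ for the output, which is a bounded causal functional.

\begin{definition}
($s$-step training) For $s\in\mathbb{N}$ put $Df=f-\gamma^sfT^s$. Then
$DG=\sum_{j=0}^{s-1}\gamma^j\Rw T^j$ is a finite sum of observed rewards. Given
$z$, $\ell\in\mathbb{N}$ and $\lambda>0$, let $W^*$ be the unique minimiser of
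\begin{align}
\norm{DH_W-DG}_\ell^2+\lambda|W|^2, \label{loss}
\end{align}
and write $H^*=H_{W^*}$ for the trained output.
\end{definition}

For $s=1$ we have $DG=\Rw$, and \eqref{loss} is the loss of \cite{HOCID}. Their
main theorem reads as follows.

\begin{claim}[{\cite[Theorem 3.6]{HOCID}}]
\label{claim}
Let $\bZ$ be admissible, stationary and ergodic, let $\Rw\in L^2(\mu)$ be
causal, and let $\gamma\in[0,1)$ and $s=1$. For any $\epsilon>0$ and
$\delta\in(0,1)$ there are $N,T_0,\ell\in\mathbb{N}$ and $R,\lambda^*>0$ such
that, for $\lambda\in(0,\lambda^*)$, we have $\norm{H^*-\Phi H^*}^2<\epsilon$
with probability at least $1-\delta$.
\end{claim}

\begin{remark}
\label{readings}
We have read the printed statement so as to avoid trivial objections. The
reward is causal, as in the text preceding it. The $k$th target is
$\Rw T^{-k}(z)$, as in the definition of the minimisers in its proof. The state
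$H$ has seen $z_0$, as in \cite{GGO}. A null set of realisations may be
discarded.

Two readings of the probability remain. In the \emph{joint} reading it is taken
over the weights and an independent $z\sim\mu$. In the \emph{pathwise} reading
$z$ is fixed first, the parameters may depend on it, and only the weights are
random. Our results cover both.
\end{remark}

\section{Results for ESNs trained by least squares}
\label{results}

Our first result says that the conclusion of Claim \ref{claim} holds provided
$\gamma^s$ times the unpredictable variance of the return is small.

\begin{theorem}
\label{main}
Let $\bZ$ be admissible, stationary and ergodic, let $\Rw\in L^2(\mu)$ be
causal, and let $\gamma\in[0,1)$. Let $R,\epsilon>0$ and $\delta\in(0,1)$, and
suppose that $s\in\mathbb{N}$ satisfies
\begin{align}
16\gamma^s\norm{G-V}^2<\epsilon(1-\gamma^s)^2. \label{condition}
\end{align}
Then there are $N,T_0,\ell_0\in\mathbb{N}$ and $\lambda^*>0$ such that, with
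probability at least $1-\delta$,
\begin{align*}
\norm{H^*-\Phi H^*}^2<\epsilon\qquad
\text{for all }\ell\ge\ell_0\text{ and all }\lambda\in(0,\lambda^*).
\end{align*}
\end{theorem}

\begin{proof}
By \eqref{residual}, $\norm{H^*-\Phi H^*}^2\le4\norm{H^*-V}^2$. Apply Theorem
\ref{general} below with a sufficiently small tolerance.
\end{proof}

If $G=V$ then \eqref{condition} holds with $s=1$, and we obtain Claim
\ref{claim}. This happens when $\gamma=0$. It also happens when $\bZ_1$ is
almost surely a function of $(\bZ_k)_{k\le0}$, since then $G$ is causal. For an
arbitrary process \eqref{condition} holds for all large $s$, and
$\norm{G-V}\le\norm{\Rw}/(1-\gamma)$ gives an explicit choice.

We first show that a good readout exists. The ingredients are known. The
reduction to a finite window appears in \cite{GO}, the use of random weights
that fall near prescribed ones in \cite{HHD20}, and the use of homogeneity in
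\cite{LY}. The passage through exponentials is classical \cite{Pinkus}.

\begin{lemma}
\label{dense}
Let $f\in L^2(\mu)$ be causal and let $R,\eta,\delta>0$. There are
$N,T_0\in\mathbb{N}$ such that, with probability greater than $1-\delta$, some
$W$ with $|W|\le N$ satisfies $\norm{H_W-f}^2<\eta$.
\end{lemma}

\begin{proof}
By martingale convergence and the density of continuous functions in $L^2$,
there are $T_0$ and a continuous $g$ on the ball
$\{v\in\mathbb{R}^q:|v|\le M\}$ with $\norm{g(u)-f}^2<\eta$.

Draw an infinite sequence of pairs $(a_i,b_i)$. Almost surely it is dense in a
neighbourhood of the origin. The uniformly closed span of the functions
$\sigma(a_i^\top v+b_i)$ on the ball then contains
$\sigma(\alpha^\top v+\beta)$ for all small $(\alpha,\beta)$, and by
homogeneity for all $(\alpha,\beta)$. By piecewise linear interpolation it
contains every $\exp(\alpha^\top v)$. These exponentials span an algebra that
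contains the constants and separates points, so by Stone--Weierstrass the
closed span contains $g$.

By \eqref{state}, the events in the statement, formed from the first $N$ pairs,
therefore increase with $N$ to an event of probability one.
\end{proof}

We need one consequence of the ergodic theorem. Fix the weights, and let
$\mathcal{E}$ be the finite-dimensional space spanned by $DG$ and the
components of $DH$. For almost every $z$, the Gram matrix in $L^2(\mu_\ell)$ of
an orthonormal basis of $\mathcal{E}\subset L^2(\mu)$ tends to the identity.
The finitely many identities that express the generators in this basis also
hold along the whole orbit of almost every $z$. So for almost every $z$, every
$\eta>0$ and all large $\ell$,
\begin{align}
(1-\eta)\norm{f}^2\le\norm{f}_\ell^2\le(1+\eta)\norm{f}^2
\qquad\text{for all }f\in\mathcal{E}. \label{gram}
\end{align}
Such comparisons are standard for least squares with independent samples
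\cite{CDL}. We can now bound the error for every $s$.

\begin{theorem}
\label{general}
Let $\bZ,\Rw,\gamma$ be as in Theorem \ref{main}. For any $s\in\mathbb{N}$,
$R,\epsilon>0$ and $\delta\in(0,1)$ there are $N,T_0,\ell_0\in\mathbb{N}$ and
$\lambda^*>0$ such that, with probability at least $1-\delta$,
\begin{align*}
\norm{H^*-V}^2<\frac{4\gamma^s}{(1-\gamma^s)^2}\norm{G-V}^2+\epsilon
\qquad\text{for all }\ell\ge\ell_0\text{ and all }\lambda\in(0,\lambda^*).
\end{align*}
\end{theorem}

\begin{proof}
Put $\rho=\norm{G-V}^2$. Since $V=\Pi G$, Pythagoras' theorem gives the
familiar identity (compare \cite[Section 11.6]{SB})
\begin{align}
\norm{f-G}^2=\norm{f-V}^2+\rho\qquad\text{for causal }f. \label{pythagoras}
\end{align}
Since the shift is an isometry,
$(1-\gamma^s)\norm{f}\le\norm{Df}\le(1+\gamma^s)\norm{f}$ for all $f$.

Let $\eta\in(0,1)$. Take $N,T_0$ from Lemma \ref{dense} with $f=V$, and set
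$\lambda^*=\eta/N^2$. Suppose the readout $W$ of the lemma exists,
\eqref{gram} holds, and $\lambda<\lambda^*$. Comparing the loss at $W^*$ with
the loss at $W$ gives
\begin{align*}
(1-\eta)(1-\gamma^s)^2\norm{H^*-G}^2
&\le\norm{D(H^*-G)}_\ell^2\\
&\le\norm{D(H_W-G)}_\ell^2+\lambda|W|^2\\
&\le(1+\eta)(1+\gamma^s)^2(\rho+\eta)+\eta .
\end{align*}
By \eqref{pythagoras} this bounds $\norm{H^*-V}^2$ by a number depending only
on $\eta,\rho,\gamma^s$. As $\eta\to0$ that number tends to
\begin{align*}
\frac{(1+\gamma^s)^2}{(1-\gamma^s)^2}\,\rho-\rho
=\frac{4\gamma^s}{(1-\gamma^s)^2}\,\rho ,
\end{align*}
so a small enough $\eta$ gives the required inequality.

Finally, the sample size beyond which \eqref{gram} holds is an almost surely
finite function of the weights and $z$. The probability that it exceeds
$\ell_0$ therefore tends to zero as $\ell_0\to\infty$. This is true jointly,
and by Fubini's theorem for almost every fixed $z$. As $W$ exists with
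probability greater than $1-\delta$, a large $\ell_0$ completes the proof.
\end{proof}

\subsection{Connection to the double sampling problem}

From now on $s=1$. For causal $f$, orthogonality gives
\begin{align*}
\norm{f-\gamma fT-\Rw}^2=\norm{f-\Phi f}^2+\gamma^2\norm{fT-\Pi(fT)}^2 .
\end{align*}
The last term is omitted at the start and at the end of the final chain of
estimates in \cite{HOCID}. It is well known that this term can bias the
minimiser \cite{Baird,ASM}. Our second result says that it always does so
unless $G=V$. The fitted values of a ridge regression are never larger in norm
than its targets, whereas learning $V$ would require them to be.

\begin{theorem}
\label{necessary}
Let $\bZ,\Rw,\gamma$ be as in Theorem \ref{main}, let $s=1$, and put
$\xi=VT-\Pi(VT)$. For every $N,T_0$, all weights and almost every $z$,
\begin{align*}
\liminf_{\ell\to\infty}\;\inf_{\lambda>0}\norm{H^*-\Phi H^*}\ge
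\frac{1-\gamma}{1+\gamma}
\Big(\sqrt{\norm{\Rw}^2+\gamma^2\norm{\xi}^2}-\norm{\Rw}\Big).
\end{align*}
The right hand side is zero if and only if $G=V$.
\end{theorem}

\begin{proof}
Differentiating \eqref{loss} at $W^*$ in the direction $W^*$ gives
$\langle DH^*-\Rw,DH^*\rangle_\ell=-\lambda|W^*|^2\le0$. By Cauchy--Schwarz,
\begin{align}
\norm{DH^*}_\ell\le\norm{\Rw}_\ell . \label{shrink}
\end{align}
By \eqref{gram}, $\norm{DH^*}\le\norm{\Rw}+o(1)$ as $\ell\to\infty$, uniformly
in $\lambda$. On the other hand, $\Phi V=V$ says that
\begin{align}
DV=\Rw-\gamma\xi, \label{DV}
\end{align}
and $\xi$ is orthogonal to $\Rw$, so
$\norm{DV}^2=\norm{\Rw}^2+\gamma^2\norm{\xi}^2$. The bound now follows from
$\norm{DV}-\norm{DH^*}\le(1+\gamma)\norm{H^*-V}$ and \eqref{residual}. The last
assertion holds because $\gamma\xi=D(G-V)$ and $D$ is injective.
\end{proof}

For example, let the inputs be independent fair signs and let $\Rw(z)=z_0$.
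Then $V(z)=z_0$ and $\xi(z)=z_1$. Every network of Definition \ref{procedure}
represents $V$ exactly, yet for $\gamma>0$ none learns it from a long
trajectory.

\section{A counterexample at every sample size}
\label{example}

Theorem \ref{necessary} fixes the network before letting $\ell$ grow, while
Claim \ref{claim} also allows a very large network with few data. Our third
result deals with all choices at once.

\begin{theorem}
\label{counter}
Let $\gamma\in(0,1)$ and $s=1$. There are a stationary ergodic process with
values in $\{\pm1\}^5$, a bounded causal reward, a number $\epsilon>0$ and a
set $E$ with $\mu(E)\ge5/8$ that have the following property. For every
$z\in E$, all $N,T_0,\ell\in\mathbb{N}$ and all $R,\lambda>0$,
\begin{align*}
\norm{H^*-\Phi H^*}^2\ge\epsilon
\end{align*}
with probability at least $1/18$ over the weights. Hence Claim \ref{claim}
fails for $\delta=1/30$ in both readings.
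\end{theorem}

Long samples will fail because of \eqref{shrink}. In short samples one input
coordinate will look periodic, so the network cannot tell its present value
from its value a period earlier. Ergodic processes that mislead an estimator on
infinitely many time scales are an established source of counterexamples
\cite{Nobel}. Using a symmetry of the learning rule to prove a lower bound is
in the spirit of \cite{Ng}.

\subsection{The input process}

Let $\mathcal{M}$ be the set of stationary laws of $\{\pm1\}^2$-valued
processes that are unchanged when either coordinate process is negated. It is
compact and metrisable under convergence of cylinder probabilities. We take
$\bZ=(X,Y^1,Y^2)$ with independent parts, where $X$ is a sequence of
independent fair signs and $Y^i$ has law $\nu_i\in\mathcal{M}$.

We use the following standard facts \cite{Parthasarathy,Walters}. The ergodic
laws on a finite alphabet form a $G_\delta$ subset of the stationary laws. A
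law $\nu$ is weakly mixing if and only if $\nu\times\nu$ is ergodic. A finite
product of weakly mixing laws is ergodic.

The weakly mixing laws are also dense in $\mathcal{M}$. Indeed, mix a given law
with a small multiple of the uniform law, and take the $k$-step Markov chain
with the same blocks of length $k+1$. This chain lies in $\mathcal{M}$, and it
is mixing because all blocks have positive probability. So the weakly mixing
laws in $\mathcal{M}$ are the intersection of dense open sets
$O_1\supset O_2\supset\cdots$.

\begin{lemma}
\label{process}
Let $\eta>0$ and $L_0\in\mathbb{N}$. There are $\nu_1,\nu_2\in\mathcal{M}$ such
that $\bZ$ is ergodic and, for every $t\in\mathbb{N}$, there are $L\ge L_0$,
$m\in\mathbb{N}$ and $i\in\{1,2\}$ with the following properties.
\begin{enumerate}
\item[(a)] With probability greater than $1-2^{-t-3}$, one of the two
coordinate processes of $Y^i$ is $m$-periodic on the times $-L-t,\ldots,1$.
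\item[(b)] Let $U$ be either coordinate process of $Y^i$ and $U'$ the other.
Every rule that guesses $U_0$ from $U'_0,\ldots,U'_{-t}$ and the $m$ sums
\begin{align*}
\Gamma_r=\sum_{0\le k\le t,\;k\equiv r\ (\mathrm{mod}\ m)}U_{-k}
\end{align*}
is wrong with probability greater than $1/9$.
\item[(c)] The function $\Delta(z)=\max_B\big(\mu_L(B)-128\mu(B)\big)\ge0$,
where $B$ ranges over the events determined by the times $-t,\ldots,1$, has
mean less than $2^{-t-3}\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The least error probability in (b), even for randomised rules, is the sum over
the possible data of the smaller of the two joint probabilities with
$U_0=\pm1$. So for fixed $t,L,m,i$, each of (a)--(c) is a strict inequality for
a continuous function of finitely many cylinder probabilities. Each is
therefore an open condition on $(\nu_1,\nu_2)$.

We first meet these conditions with laws that are not ergodic. Take
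$m$-periodic sign sequences $w,w'$ and $p\in(0,1/2]$. Independently draw fair
signs $e,e'$, a uniform phase $\theta\in\{0,\ldots,2m-1\}$, and signs $\chi_k$
that equal $-1$ with probability $p$. Start from
$(ew_{k+\theta},e'w'_{k+\theta})$, select one coordinate with a fair coin, and
multiply that coordinate by $(-1)^{\lfloor(k+\theta)/m\rfloor}\chi_k$ for all
$k$. The resulting law lies in $\mathcal{M}$. We call it a \emph{model of
period $m$}. It satisfies (a) for all $t$ and $L$, and we need four further
facts.

\emph{(i) Every nonempty open subset of $\mathcal{M}$ contains models of all
large periods.} The set contains an ergodic law $\nu$. Let $(w,w')$ repeat the
first $m$ letters of a sequence whose block frequencies are given by $\nu$. As
$m\to\infty$ and $p\to0$, a fixed finite interval of times contains no end of a
period and no $\chi_k=-1$, with probability tending to one. The model there
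shows a uniformly placed block of $(w,w')$, with each coordinate multiplied by
an independent fair sign. Since $\nu\in\mathcal{M}$, the models converge to
$\nu$.

\emph{(ii) Every model satisfies (b) for all large $t$.} Condition on $U$ being
selected, which has probability $1/2$, and on $\theta$ and the sign attached to
$U'$. Then $U'$ is fixed and $U_0$ is a fair sign. Put $J=\lfloor t/2m\rfloor$,
and split the lags $1,\ldots,2mJ$ into pairs $\{k,k+m\}$. Each pair contributes
$\pm(\chi_{-k}-\chi_{-k-m})$ to its sum, and the law of this contribution does
not depend on the sign in front. Hence $\Gamma=2\Lambda+\Lambda'$, where
$\Lambda$ consists of $m$ independent lazy random walks after $J$ steps and is
independent of $(U_0,\Lambda')$. The vector $\Lambda'$ comes from at most $2m$
remaining lags, and the parities of its entries are fixed.

By the local limit theorem, the total variation distance between $\Lambda$ and
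any fixed integer translate of it tends to zero as $J\to\infty$. So the
distance between the laws of $\Gamma$ given $U_0=1$ and given $U_0=-1$ tends to
zero. The least conditional error therefore tends to $1/2$, and the least
unconditional error has lower limit at least $1/4$.

\emph{(iii) The model with $m=1$ and $p=1/2$ satisfies (b) for all $t\ge1$.}
With probability $1/4$, the coordinate $U$ is selected and $U_0\ne U_{-1}$. On
this event, exchanging $U_0$ and $U_{-1}$ preserves both the law and the data.
So every rule is wrong with probability at least $1/8$.

\emph{(iv) Two models with coprime periods satisfy (c) for each $t$ and all
large $L$.} Condition on the four signs, the two coins and the parity of the
difference of the phases. There are $128$ equally likely cases. In each, the
pair of phases is uniform on a single orbit of the rotation by $(1,1)$. Thus
$\bZ$ is a factor of the product of a cyclic rotation and an i.i.d.\ process,
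and is ergodic. Its conditional law is at most $128\mu$. By the ergodic theorem
$\Delta\to0$ almost surely as $L\to\infty$, and $\Delta\le1$.

We now modify the two laws in turn. Start with both equal to the model in
(iii), with neighbourhoods $\mathcal{N}_1=\mathcal{N}_2=\mathcal{M}$, and with
$t_1=1$. At the start of step $j$ both laws are models, and one of them,
$\nu_i$, satisfies (b) for all $t\ge t_j$. By (i), replace the other law
$\nu_{i'}$ by a model in $\mathcal{N}_{i'}\cap O_j$ whose period is coprime to
that of $\nu_i$. By (ii), choose $t_{j+1}>t_j$ so that the new law satisfies
(b) for all $t\ge t_{j+1}$. By (iv), for each $t$ with $t_j\le t<t_{j+1}$ the
present pair satisfies (a)--(c), with index $i$, the period of $\nu_i$ and some
$L\ge L_0$.

Shrink $\mathcal{N}_1,\mathcal{N}_2$ to open neighbourhoods of the present laws
so that these finitely many conditions hold throughout
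$\mathcal{N}_1\times\mathcal{N}_2$. Arrange also that
$\mathcal{N}_{i'}\subset O_j$, and that the closure of each new neighbourhood
lies in the old one. Exchange $i$ and $i'$ and continue.

By compactness some pair lies in all the sets
$\mathcal{N}_1\times\mathcal{N}_2$. It satisfies (a)--(c) for every $t$. Both
its laws lie in every $O_j$, so they are weakly mixing and $\bZ$ is ergodic.
\end{proof}

\subsection{Failure to approximate the value functional}

\begin{proof}[Proof of Theorem \ref{counter}]
Put $\eta=(\gamma^2/3200)^2$, choose $L_0$ with
$\sum_{\ell\ge L_0}\exp(-\ell\gamma^4/320000)\le1/8$, and take the process of
Lemma \ref{process}. Let $V(z)$ be the sum of the five entries of $z_0$, and
set $\Rw=V-\gamma\Pi(VT)$. Then $\Phi V=V$, so $V$ is the value functional. We
have $|DV|\le10$, and we take a version of $\Rw$ with $|\Rw|\le10$.

\emph{The set $E$.} Let $F=(DV)^2-\Rw^2$. By \eqref{DV},
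$\Pi F=\gamma^2\Pi(\xi^2)\ge\gamma^2$, because $VT$ contains the independent
fair sign $X_1$ as a summand. The functions $(F-\Pi F)T^k$ are martingale
differences bounded by $200$. By the Azuma--Hoeffding inequality,
\begin{align}
\norm{DV}_\ell^2-\norm{\Rw}_\ell^2\ge\gamma^2/2 \label{gap}
\end{align}
fails with probability at most $\exp(-\ell\gamma^4/320000)$. So \eqref{gap}
holds for all $\ell\ge L_0$ outside a set of measure at most $1/8$.

For each $t$, with $L$ and $\Delta$ as in the lemma, (c) and the maximal
ergodic inequality for $T^{-L}$ give
\begin{align}
\sup_{J\in\mathbb{N}}\frac1J\sum_{j=0}^{J-1}\Delta T^{-jL}(z)\le\eta
\label{maximal}
\end{align}
outside a set of measure at most $2^{-t-3}$. Let $E$ be the set on which
\eqref{gap} holds for all $\ell\ge L_0$, and on which \eqref{maximal} and the
event in (a) hold for all $t$. Then $\mu(E)\ge5/8$.

Fix $z\in E$ and all the parameters, and take $L,m,i$ from the lemma with
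$t=T_0$.

\emph{Long samples: $\ell>L$.} Fix any weights and put $h=DH^*-DV$. This
function depends only on the times $-t,\ldots,1$, and $\norm{h}_\ell\le20$ by
\eqref{shrink}. By \eqref{shrink} and \eqref{gap},
\begin{align*}
\norm{DV+h}_\ell^2\le\norm{DV}_\ell^2-\gamma^2/2 .
\end{align*}
Hence $\langle DV,h\rangle_\ell\le-\gamma^2/4$. With $B=\{|h|>\gamma^2/80\}$,
this gives
\begin{align*}
\frac{\gamma^2}{40}\le\int|h|\,d\mu_\ell
\le\frac{\gamma^2}{80}+20\,\mu_\ell(B)^{1/2},
\end{align*}
so $\mu_\ell(B)\ge4\eta$. Now cover the sample by $\lceil\ell/L\rceil$ blocks
of length $L$, whose total length is at most $2\ell$. By \eqref{maximal},
$\mu_\ell(B)\le256\mu(B)+2\eta$. Therefore $\mu(B)\ge\eta/128$, and
\begin{align*}
\norm{H^*-V}^2\ge\tfrac14\norm{h}^2\ge
c_0:=\Big(\frac{\gamma^2}{160}\Big)^2\frac{\eta}{128}.
\end{align*}

\emph{Short samples: $\ell\le L$.} Some coordinate $U$ of $Y^i$ is $m$-periodic
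over all the windows that enter the loss. Let $P$ be a permutation of the
entries of a window that moves only entries of $U$, and only within residue
classes of the lag modulo $m$. Then $P$ fixes every training window.

Replace each $a_j$ by $Pa_j$, which preserves the law of the weights. By
\eqref{state}, the new state at a window $Pv$ is $Q$ times the old state at
$v$, for a fixed permutation matrix $Q$. In particular all training states are
multiplied by $Q$. The targets are unchanged and $|QW|=|W|$, so the new readout
is $QW^*$. Thus the new trained output at $Pv$ equals the old trained output at
$v$. Over the random weights, the trained outputs at $v$ and $Pv$ therefore
have the same law.

Two sign windows with the same sums $\Gamma_r$, and the same entries in the
other four coordinates, differ by such a permutation $P$. Now draw an
independent test input from $\mu$, and guess its entry $U_0$ by the sign of
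$H^*-(V-U_0)$, with ties resolved as $+1$. Here $V-U_0$ is the sum of the other
four entries at time $0$. Given the test input, the law of the guess depends
only on the sums $\Gamma_r$ and the windows of the other four coordinates.
Three of these coordinates are independent of $Y^i$, so the guess is a
randomised rule as in (b). It is therefore wrong with probability greater than
$1/9$.

A wrong guess forces $|H^*-V|\ge1$. So $\phi=\mu(|H^*-V|\ge1)$ has mean greater
than $1/9$ over the weights. As $\phi\le1$, it exceeds $1/18$ with probability
at least $1/18$, and then $\norm{H^*-V}^2\ge\phi>1/18>c_0$.

In both cases \eqref{residual} gives the theorem with
$\epsilon=(1-\gamma)^2c_0$. The joint probability of failure is at least
$\frac58\cdot\frac1{18}>\frac1{30}$.
\end{proof}

\begin{remark}
If $T_0=0$ is also permitted, add $X_{-1}$ to $V$. Only the numerical constants
in the proof change, and every function of $z_0$ is then at distance at least
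$1$ from $V$.
\end{remark}

\section{Conclusions and future work}
\label{conclusions}

The main theorem of \cite{HOCID} is false as stated. On long trajectories,
one-step least squares can learn the value functional to arbitrary accuracy
exactly when the return is determined by the past. With an $s$-step loss it can
do so for every bounded stationary ergodic input and every square integrable
causal reward. Both positive statements follow from Lemma \ref{dense} and the
single estimate in Theorem \ref{general}.

The choice of $s$ is explicit, but as in \cite{HOCID} the size of the network
and the length of the trajectory are not. They enter only through Lemma
\ref{dense} and inequality \eqref{gram}. Quantitative versions of these two
steps, under smoothness and mixing assumptions, would be a natural route to
convergence rates.

\begin{thebibliography}{99}

\bibitem{Jaeger}
H.~Jaeger, The ``echo state'' approach to analysing and training recurrent
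neural networks, GMD Report 148 (2001).

\bibitem{Maass}
W.~Maass, T.~Natschl\"ager, H.~Markram, Real-time computing without stable
states: A new framework for neural computation based on perturbations, Neural
Computation 14 (2002) 2531--2560.

\bibitem{HOCID}
A.~G. Hart, K.~R. Olding, A.~M.~G. Cox, O.~Isupova, J.~H.~P. Dawes, Using echo
state networks to approximate value functions for control, arXiv:2102.06258
(2021).

\bibitem{GGO}
L.~Gonon, L.~Grigoryeva, J.-P. Ortega, Approximation bounds for random neural
networks and reservoir systems, arXiv:2002.05933 (2020).

\bibitem{HHD21}
A.~G. Hart, J.~L. Hook, J.~H.~P. Dawes, Echo state networks trained by Tikhonov
least squares are $L^2(\mu)$ approximators of ergodic dynamical systems,
Physica D (2021) 132882.

\bibitem{Baird}
L.~Baird, Residual algorithms: Reinforcement learning with function
approximation, in: International Conference on Machine Learning, 1995,
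pp.~30--37.

\bibitem{ASM}
A.~Antos, C.~Szepesv\'ari, R.~Munos, Learning near-optimal policies with
Bellman-residual minimization based fitted policy iteration and a single sample
path, Machine Learning 71 (2008) 89--129.

\bibitem{SB}
R.~S. Sutton, A.~G. Barto, Reinforcement Learning: An Introduction, 2nd
edition, MIT Press, 2018.

\bibitem{DW}
Y.~Duan, M.~J. Wainwright, Policy evaluation from a single path: Multi-step
methods, mixing and mis-specification, arXiv:2211.03899 (2022).

\bibitem{HQW}
S.~Hong, Z.~Qi, R.~K.~W. Wong, Distributional off-policy evaluation with
Bellman residual minimization, arXiv:2402.01900 (2024).

\bibitem{GO}
L.~Gonon, J.-P. Ortega, Reservoir computing universality with stochastic
inputs, arXiv:1807.02621 (2018).

\bibitem{HHD20}
A.~G. Hart, J.~L. Hook, J.~H.~P. Dawes, Embedding and approximation theorems
for echo state networks, Neural Networks 128 (2020) 234--247.

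\bibitem{LY}
Z.~Li, Y.~Yang, Universality and approximation bounds for echo state networks
with random weights, arXiv:2206.05669 (2022).

\bibitem{Pinkus}
A.~Pinkus, Approximation theory of the MLP model in neural networks, Acta
Numerica 8 (1999) 143--195.

\bibitem{CDL}
A.~Cohen, M.~A. Davenport, D.~Leviatan, On the stability and accuracy of least
squares approximations, Foundations of Computational Mathematics 13 (2013)
819--834.

\bibitem{Nobel}
A.~B. Nobel, Limits to classification and regression estimation from ergodic
processes, Annals of Statistics 27 (1999) 262--273.

\bibitem{Ng}
A.~Y. Ng, Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational
invariance, in: International Conference on Machine Learning, 2004.

\bibitem{Parthasarathy}
K.~R. Parthasarathy, On the category of ergodic measures, Illinois Journal of
Mathematics 5 (1961) 648--656.

\bibitem{Walters}
P.~Walters, An Introduction to Ergodic Theory, Springer, 1982.

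\end{thebibliography}

\end{document}
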